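**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# Choice of Weights in Bootstrap Confidence Sets for Spectral Projectors

**Abstract**—A bootstrap confidence ball for a spectral projector of a covariance matrix $\mathbf\Sigma$ is built from $n$ observations in $\mathbb R^p$ and random weights with unit mean and variance. We ask how its coverage depends on the law of the weights. The observations satisfy a Hanson–Wright inequality and a nondegeneracy condition, the projector has bounded rank, and its spectral gap is comparable to $\|\mathbf\Sigma\|$. For bounded weights, the coverage is found up to an error that vanishes when $\mathrm r(\mathbf\Sigma)(n+p)=o(n^2)$, where $\mathrm r(\mathbf\Sigma)$ is the effective rank. Weights with an exponential moment are covered if this condition holds with a power of $n$ to spare. The bootstrap suffers from two distortions, a shift and an additional noise. In a spiked model the shift appears at $p\asymp n^{2/3}$, and beyond this point the coverage with Gaussian weights can tend to zero. An explicit correction of the radius removes the shift. The noise vanishes for exactly one law, supported on the points $2\pm\sqrt2$. With these weights the corrected ball is asymptotically exact in the whole range above.

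Let $X,X_1,\dots,X_n$ be independent identically distributed (i.i.d.) centered vectors in $\mathbb R^p$ with covariance matrix $\mathbf\Sigma=\sum_s\mu_s\mathbf P_s$. Here $\mu_1>\mu_2>\dots$ are the distinct eigenvalues and $\mathbf P_s$ are the spectral projectors. Write $\sigma_1\ge\dots\ge\sigma_p$ for the eigenvalues counted with multiplicity. Fix $r$, and put $\Delta_r=\{j:\sigma_j=\mu_r\}$ and $m=|\Delta_r|$. The operator and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_2$, and $\mathrm r(\mathbf\Sigma)=\operatorname{Tr}\mathbf\Sigma/\|\mathbf\Sigma\|$.

Take i.i.d. weights $w,w_1,\dots,w_n$, independent of the sample, with $\mathbb Ew=\operatorname{Var}w=1$, and form
$$\hat{\mathbf\Sigma}=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \mathbf\Sigma^\circ=\frac1n\sum_{i=1}^nw_iX_iX_i^\top .$$
Let $\hat{\mathbf P}_r$ and $\mathbf P_r^\circ$ project onto the eigenvectors of these matrices with indices in $\Delta_r$. Let $\mathbb P^\circ$ and $\mathbb E^\circ$ denote probability and expectation given the sample. Naumov, Spokoiny, and Ulyanov [1, 2] proposed the confidence set
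$$\mathscr E(\alpha)=\{\mathbf P:\ n\|\mathbf P-\hat{\mathbf P}_r\|_2^2\le\gamma_\alpha^\circ\},\qquad
\gamma_\alpha^\circ=\min\{\gamma\ge0:\ \mathbb P^\circ(n\|\mathbf P_r^\circ-\hat{\mathbf P}_r\|_2^2>\gamma)\le\alpha\},$$
and justified it for Gaussian observations and Gaussian weights. The construction prescribes only two moments of $w$. Does the rest of its law matter, and is one law better than the others?

Earlier results are conveniently compared in the model
$$\mathbf\Sigma=\operatorname{diag}(\mu,1,\dots,1),\qquad \mu>1,\quad r=1.\tag{1}$$
For fixed $\mu$, the bound of [1] is small only if $p=o(n^{1/6})$. Jirak and Wahl [3] extended the theory to weak moment conditions and small gaps. Their linearization of the squared error has a remainder bound of order $(p/n)^{3/2}$ in (1). This is below the size $\sqrt p/n$ of the fluctuations only if $p=o(n^{1/2})$. Koltchinskii and Lounici [4, 5] reach $p=o(n)$ without the bootstrap, using Gaussian data, a projector of rank one, and three subsamples.

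El Karoui and Purdom exhibited failures of the bootstrap in high-dimensional principal component analysis [6], and they tuned weights to the dimension in regression [7]. Two-point weights selected by a moment condition go back to Mammen [8]. A condition on the weights for bootstrapping spiked eigenvalues appears in [9]. First-order formulas for the angle between empirical and true eigenvectors are known for ordinary [10] and weighted [11, 12] samples, and under dimension-free conditions [13]. Coverage depends on finer information, namely the conditional law of the distance between $\mathbf P_r^\circ$ and $\hat{\mathbf P}_r$ on the scale of its fluctuations. To our knowledge, this law has not been found beyond the range of the linear approximation.

In this paper we find it under conditions (A1)–(A3) below. As a result, we obtain

(i) a formula for the coverage of $\mathscr E(\alpha)$, which gives the critical dimension $n^{2/3}$ for the procedure of [1] in (1) with fixed $\mu\ne2$;

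(ii) a correction of the radius that needs no further resampling; and

(iii) the unique weights for which the corrected set remains exact in a factor model with $p$ proportional to $n$.

To state the results, define
$$\xi=\mu_r^{-1/2}\mathbf P_rX,\qquad Z=\sqrt2\sum_{s\ne r}\frac{\mathbf P_sXX^\top\mathbf P_r}{\mu_r-\mu_s}.$$
Let $\Psi$ be the covariance operator of $Z$ with respect to the Frobenius inner product. As in [1], $\Gamma_r$ is the diagonal matrix with entries $2\mu_r\sigma_j/(\mu_r-\sigma_j)^2$, $j\notin\Delta_r$, each repeated $m$ times. We assume that, for some $K\ge1$:

**(A1)** $X=\mathbf\Sigma^{1/2}\eta$, where $\mathbb E\eta=0$, $\mathbb E\eta\eta^\top=I$, and $\|\eta^\top B\eta-\operatorname{Tr}B\|_{L^k}\le Kk\|B\|_2$ for all matrices $B$ and all $k\ge1$.

**(A2)** $m\le K$ and $\|\mathbf\Sigma\|\le K\min\{\mu_r,\ \min_{s\ne r}|\mu_r-\mu_s|\}$.

**(A3)** $K\|\Psi\|_2\ge\|\Gamma_r\|_2>0$.

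Condition (A1) holds for vectors with independent sub-Gaussian coordinates [14] and under convex concentration [15]. It allows $\mathbf P_rX$ and $(I-\mathbf P_r)X$ to be dependent. For Gaussian data, $\|\Psi\|_2=\|\Gamma_r\|_2$. Put
$$v=\|\Gamma_r\|_2,\qquad d=\frac{(\operatorname{Tr}\Gamma_r)^2}{v^2}\le mp,\qquad \varepsilon^2=\frac{\mathrm r(\mathbf\Sigma)}n\Big(1+\frac dn\Big).$$
The small parameter of this paper is $\varepsilon$. In this notation, the results of [5] require $d=o(n)$.

We first describe the shift. Let
$$\tau_k=\frac1n\sum_{j\notin\Delta_r}\Big(\frac{\sigma_j}{\mu_r-\sigma_j}\Big)^k,\qquad \sin^2\theta=\frac{\tau_1+\tau_2}{1+\tau_1},\qquad\text{so that}\quad\tan^2\theta=\frac{\tau_1+\tau_2}{1-\tau_2}.$$
For bounded weights, let $\chi$ be the inverse near zero of $\psi(b)=\sum_{k\ge1}b^k\,\mathbb Ew^k$. Define
$$S(t)=\frac{1+t}t\chi(t),\qquad F(t)=-(1+t)\frac{S'(t)}{S(t)}=1+2(\mathbb Ew^3-5)t+O(t^2).$$
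Thus $S$ is Voiculescu's $S$-transform [16] of the weight law. Outside a neighborhood of zero, $F$ may be continued as any positive function. Since $\operatorname{Tr}\Gamma_r=2mn(\tau_1+\tau_2)$, the shift
$$\mathcal B\overset{\rm def}=2mn\big(F(\tau_1)\tan^2\theta-\sin^2\theta\big)$$
satisfies
$$\mathcal B=v\sqrt d\,\big[(2\mathbb Ew^3-9)\tau_1+\tau_2+O(\tau_1^2+\tau_2^2)\big].\tag{2}$$

To remove it, let $\hat\sigma_j$ be the ordered eigenvalues of $\hat{\mathbf\Sigma}$, and let $\hat\mu$ be their average over $\Delta_r$. Set
$$\hat\tau=\frac1n\sum_{j\notin\Delta_r}\frac{\hat\sigma_j}{\hat\mu-\hat\sigma_j},\qquad 
\gamma_\alpha^*=\frac{\gamma_\alpha^\circ}{F(\hat\tau)+\gamma_\alpha^\circ/(2mn)},$$
with $\hat\tau=0$ if a denominator vanishes. The corrected set $\mathscr E^*(\alpha)$ is $\mathscr E(\alpha)$ with $\gamma_\alpha^*$ in place of $\gamma_\alpha^\circ$.

The additional noise is described by
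$$\ell=\frac{\operatorname{Tr}\Gamma_r}{m\sqrt n}\,(w^2-4w+2)\|\xi\|^2,\qquad \nu=\mathbb E(w^2-4w+2)^2 .$$
Let $(Z_*,\ell_*)$ be a centered Gaussian pair with the same covariance as $((w-1)Z,\ell)$, and put $\zeta=\|Z_*\|_2^2-\operatorname{Tr}\Psi$. Define $x_\alpha$ by $\mathbb P(\zeta+\ell_*>x_\alpha)=\alpha$, with $x_\alpha=+\infty$ for $\alpha\le0$ and $x_\alpha=-\infty$ for $\alpha\ge1$. We can now state the main result.

**Theorem 1.** *Let* (A1)–(A3) *hold and let the weights be bounded. There are $c,C>0$, depending only on $K$ and the law of $w$, such that for $\varepsilon\le c$, $\diamond=C\varepsilon^{1/9}$, and all $\alpha\in(0,1)$,*
$$\mathbb P(\zeta\le x_{\alpha+\diamond}+\mathcal B)-\diamond\ \le\ \mathbb P(\mathbf P_r\in\mathscr E(\alpha))\ \le\ \mathbb P(\zeta\le x_{\alpha-\diamond}+\mathcal B)+\diamond .\tag{3}$$
*The same inequalities hold for $\mathscr E^*(\alpha)$ with $\mathcal B$ replaced by $0$.*

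*Suppose instead that $w$ is unbounded, $\mathbb Ee^{t|w|}<\infty$ for some $t>0$, and $\varepsilon\le n^{-\kappa}$ for a fixed $\kappa>0$. Replace $F$ by its formal power series truncated at a fixed degree $J\ge\max\{2,1/(2\kappa)\}$. Then both assertions hold for large $n$ with $\diamond=C(\ln n)^C\varepsilon^{1/9}$, where $C$ also depends on $\kappa$ and $J$.*

We have $\nu=0$ if and only if
$$\mathbb P(w=2-\sqrt2)=\frac{2+\sqrt2}4,\qquad \mathbb P(w=2+\sqrt2)=\frac{2-\sqrt2}4 .\tag{4}$$
For this law $\psi(b)=(b-2b^2)/(1-4b+2b^2)$, and solving a quadratic equation gives
$$F(t)=\frac{2(1+t)}{\sqrt{1+8t^2}\,\big(1-2t+\sqrt{1+8t^2}\big)} .$$

In the asymptotic statements below, $n\to\infty$, while $K$, $\alpha$, and the weight law are fixed. A set is called *exact* if its coverage tends to $1-\alpha$.

**Theorem 2.** *Let* (A1)–(A3) *hold and let $w$ have an exponential moment.*

(a) *For the weights* (4), $\ |\mathbb P(\mathbf P_r\in\mathscr E^*(\alpha))-(1-\alpha)|\le C(K)\,\varepsilon^{1/9}$.

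(b) *Under either set of hypotheses of Theorem 1, $\mathscr E^*(\alpha)$ is exact if $d=o(n)$.*

(c) *The uncorrected set $\mathscr E(\alpha)$ is exact if $d\,\mathrm r(\mathbf\Sigma)^2=o(n^2)$ and either $d=o(n)$ or the weights are* (4).

If $p=O(n)$, part (a) requires only $\mathrm r(\mathbf\Sigma)=o(n)$. For Gaussian data this is precisely the condition for $\mathbb E\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|=o(\|\mathbf\Sigma\|)$, see [17]. If the effective rank is bounded, as in models with strong factors, the weights (4) work for $p=o(n^2)$, even without the correction.

The next theorem shows that the restrictions on $d$ in (b) and (c) cannot be relaxed in general. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Let the data be Gaussian with covariance* (1), *and let $w$ have an exponential moment.*

(a) *Let $\mu$ be fixed, $p\le n^{1-\kappa}$ for some $\kappa>0$, and $p^{3/2}/n\to y\in(0,\infty]$. If $A=1+(2\mathbb Ew^3-9)(\mu-1)\neq0$, then*
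$$\mathbb P(\mathbf P_1\in\mathscr E(\alpha))\to\Phi\Big(z_\alpha+\frac{Ay}{\sqrt2\,(\mu-1)^2}\Big).$$

(b) *Let $\mu=p$ and $p/n\to y\in(0,\infty)$. Then the coverage of both $\mathscr E(\alpha)$ and $\mathscr E^*(\alpha)$ tends to*
$$\Phi\Big(z_\alpha\sqrt{1+\tfrac32\nu y}\Big).$$
*For $\alpha\ne1/2$, these sets are therefore exact if and only if the weights are* (4).

The Gaussian weights of [1] have $A=2-\mu$ and $\nu=6$. In case (a) with $p\gg n^{2/3}$, their coverage tends to $1$ if $\mu<2$ and to $0$ if $\mu>2$. Thus it is the better separated eigenvector that is missed.

We turn to the proofs. They combine a block decomposition with the leave-one-out method of random matrix theory, a combination used for unweighted samples in [13]. Until the last step of the proof of Theorem 1, the weights are bounded.

Choose $L\ge2$ such that $|w|\le L$ and, if $\nu\ne0$, also $\nu\ge1/L$. The symbols $\lesssim$, $\asymp$, and $O$ hide factors $CL^C$ with $C=C(K)$. We assume that $\varepsilon$ is smaller than the reciprocal of a sufficiently large such factor. We write $O_*(t)$ for a random quantity whose $L^k$ norm is at most $C_kL^{C_k}t$ for every $k$, where $C_k=C_k(K)$. By Hölder's inequality, such bounds can be multiplied. Matrices with $m$ columns are measured in the Frobenius norm.

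After scaling and rotation, $\mu_r=1$, $\mathbf\Sigma=\operatorname{diag}(I_m,D)$ with $D$ diagonal, and $X_i=(\xi_i,Y_i)$. Put
$$R=(I-D)^{-1},\qquad a=\tau_1+\tau_2=\frac{\operatorname{Tr}DR^2}n,\qquad \rho=\frac{\operatorname{Tr}D}n,$$
$$\delta^2=\frac{\mathrm r(\mathbf\Sigma)}n,\qquad u=\frac{\|D\|_2}n+\frac\rho{\sqrt n}.$$
By (A2), $\|D\|,\|R\|\le K$, $v\asymp\|D\|_2$, $a\asymp\rho$, and $\mathrm r(\mathbf\Sigma)\asymp1+\operatorname{Tr}D$. Using $\|D\|_2^2\le\|D\|\operatorname{Tr}D$, we get $\mathrm r(\mathbf\Sigma)\lesssim d$ and
$$n^{-1/2}\le\delta,\qquad |\tau_1|+\tau_2\lesssim\rho\lesssim\delta^2,\qquad \sqrt n\,u\lesssim\delta,\qquad \delta^2\|D\|\lesssim\rho,\qquad n\delta u\asymp\varepsilon v.\tag{5}$$
These relations are used throughout. The letter $B$ will denote a deterministic diagonal matrix, possibly complex, with $\|B\|\lesssim1$.

We need three probabilistic tools. First, (A1) gives $\|\xi\|=O_*(1)$ and, for a fixed complex matrix $M$,
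$$Y^\top MY-\operatorname{Tr}DM=O_*(\|D\|_2\|M\|),\qquad \|M^\top Y\|=O_*(\|D^{1/2}M\|_2).\tag{6}$$
We also apply (6) conditionally, to matrices independent of $Y$.

Second, let $\Theta$ be a function of the pairs $(X_i,w_i)$ with values in a Euclidean space, and let $\Theta_i$ not depend on the $i$th pair. Burkholder's inequality gives, for $k\ge2$,
$$\|\Theta-\mathbb E\Theta\|_{L^k}\le C_k\sqrt n\,\max_i\|\Theta-\Theta_i\|_{L^k}.\tag{7}$$
Two applications of (7) show that, if a kernel is $O_*(t)$ and is centered in each argument, then its sum over $i\ne j$ is $O_*(nt)$.

Third, by [17, Theorem 9], centered sub-Gaussian observations satisfy
$$\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|\le C\|\mathbf\Sigma\|\bigg(\sqrt{\frac{\mathrm r(\mathbf\Sigma)+t}n}+\frac{\mathrm r(\mathbf\Sigma)+t}n\bigg)$$
with probability at least $1-e^{-t}$, $t\ge1$. Here $C$ depends only on the sub-Gaussian constant. By (A1), this applies to $X$ and to $\sqrt{w+2L}\,X$, with a constant independent of $L$. Subtracting the two resulting matrices, we obtain
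$$\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|+\|\mathbf\Sigma^\circ-\mathbf\Sigma\|=O_*(\delta),\qquad \mathbb P(\mathcal A^c)\le2e^{-cn/L^2}.\tag{8}$$
Here $\mathcal A$ is the event that both norms are at most a sufficiently small constant $c_0=c_0(K)$.

Next we record the properties of $F$. Since $|\mathbb Ew^k|\le2L^{k-2}$ for $k\ge2$, we have $|\psi'(b)-1|\le1/4$ for $|b|\le1/(10L)$. Hence $\chi$ is analytic for $|t|\le1/(20L)$. For such $t$, put
$$b=\chi(t),\qquad \lambda=\mathbb E\frac w{1-wb},\qquad \omega=\frac w{\lambda(1-wb)} .$$
Then $\lambda b=t$, $\mathbb E\omega=1$, and $\psi'(b)=\lambda(1+t\,\mathbb E\omega^2)$. Therefore $\chi'/\chi=1/(t(1+t\,\mathbb E\omega^2))$, which gives
$$F(t)=\frac{\mathbb E\omega^2-1}{1+t\,\mathbb E\omega^2}.\tag{9}$$
In this disc $|\lambda|\ge3/4$ and $|\mathbb E\omega^2|\le5$, so $|F|\le7$. From now on, $b$, $\lambda$, and $\omega$ are taken at $t=\tau_1$. In particular, $b=O(\rho)$ and $\lambda=1+O(\rho)$.

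We treat $\hat{\mathbf\Sigma}$ and $\mathbf\Sigma^\circ$ together by allowing $(w_i)$ to be either the bootstrap weights or the constant sequence $1$. In the latter case $b=\tau_1/(1+\tau_1)$, $\lambda=1+\tau_1$, and $\omega=1$. A prime refers to a second choice between these two sequences, possibly the same one. Set $Q=\mathbb E\omega\omega'$ and $Q_0=\mathbb Eww'$.

The blocks of the weighted matrix are
$$h_0=\frac1n\sum w_i\xi_i\xi_i^\top,\qquad h=\frac1n\sum w_iY_i\xi_i^\top,\qquad H=\frac1n\sum w_iY_iY_i^\top .$$
Since $\mathbb EY\xi^\top=0$, (7) gives $h=O_*(\sqrt\rho)$. Define
$$z=\lambda+\mathrm i/n,\qquad G=(z-H)^{-1},\qquad V=Gh,\qquad U=Rh .$$
Transposes are taken without conjugation. The matrices $G_i,V_i,U_i$ are obtained by omitting the $i$th summands. With
$$q_i=\frac1nY_i^\top G_iY_i,\qquad\beta_i=\frac{w_i}{1-w_iq_i},\qquad f_i=\xi_i+V_i^\top Y_i,$$
the Sherman–Morrison formula yields
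$$G-G_i=\frac{\beta_i}nG_iY_iY_i^\top G_i,\qquad w_iGY_i=\beta_iG_iY_i,\qquad V-V_i=\frac{\beta_i}nG_iY_if_i^\top .\tag{10}$$
Since $zV=h+HV$, it follows that
$$w_i(\xi_i+V^\top Y_i)=\beta_if_i,\qquad zV=\frac1n\sum\beta_iY_if_i^\top .\tag{11}$$

**Lemma 1.** *We have $\|G-R\|+\|G_i-R\|=O_*(\delta)$ and $\beta_i=w_i+O_*(\rho)$. Moreover,*
$$\frac1n\operatorname{Tr}DBG_i=\frac{\operatorname{Tr}DBR}{n\lambda}+O_*(\delta u),\qquad q_i=b+O_*(u),\qquad\beta_i=\lambda\omega_i+O_*(u).$$

**Proof.** We have $\|G\|\le n$ always and $\|G\|\le2K$ on $\mathcal A$. So $\|G\|=O_*(1)$ by (8). The identity
$$G-R=G(H-D+1-z)R\tag{12}$$
gives the first bound, and $G_i$ is treated in the same way. By (10), $\beta_i=w_i+n^{-1}w_i^2Y_i^\top GY_i=w_i+O_*(\rho)$.

Put $s(B)=n^{-1}\operatorname{Tr}DBG$, and define $s_i(B)$ using $G_i$. By (10), (6), and $\|D^{1/2}G_iD^{1/2}\|_2\le\|D\|_2\|G_i\|$,
$$|s(B)-s_i(B)|\lesssim n^{-2}|\beta_i|\,\|D^{1/2}G_iY_i\|^2=O_*(u^2).$$
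Thus (7) gives $s_i(B)=\mathbb Es(B)+O_*(\delta u)$. Let $\bar b=\mathbb Es(I)=O(\rho)$ and $\bar\lambda=\mathbb E[w/(1-w\bar b)]$. By (6), $q_i=\bar b+O_*(u)$, whence
$$\beta_i-\frac{w_i}{1-w_i\bar b}=\frac{\beta_iw_i(q_i-\bar b)}{1-w_i\bar b}=O_*(u).$$

Multiply $zG=I+n^{-1}\sum\beta_iG_iY_iY_i^\top$ by $DB/n$, and take the trace and the expectation. Since $w_i$, $Y_i$, and $G_i$ are independent,
$$z\,\mathbb Es(B)=n^{-1}\operatorname{Tr}DB+\bar\lambda\,\mathbb Es(DB)+O(\delta u).$$
Now replace $B$ by $(z-\bar\lambda D)^{-1}B$. This inverse differs from $R/\lambda$ by $O(|\bar b-b|+1/n)$ in operator norm, so
$$\mathbb Es(B)=\frac{\operatorname{Tr}DBR}{n\lambda}+O(\rho|\bar b-b|+\delta u).$$
For $B=I$ the main term equals $\tau_1/\lambda=b$. As $\rho$ is small, $\bar b-b=O(\delta u)$, and the remaining assertions follow. ∎

**Lemma 2.** *The matrices $D^{1/2}U$ and $D^{1/2}V$ are $O_*(\sqrt n\,u)$, and*
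$$D^{1/2}(GBV'-RBU')=O_*(\delta\sqrt n\,u).$$
*The same bounds hold with the $i$th observation omitted.*

**Proof.** By (6) and (7), $D^{1/2}U=O_*(\|D\|_2/\sqrt n)$. Also $D^{1/2}(V-U)=O_*(\|D\|^{1/2}\delta\sqrt\rho)=O_*(\rho)$. This proves the first assertion.

By (12), $G=R+R(H-D)R+O_*(\delta^2)$ in operator norm. Substitute this and its primed version into $D^{1/2}GBG'h'$. The terms of order at least two contribute $O_*(\|D\|^{1/2}\delta^2\sqrt\rho)=O_*(\delta\rho)$. Since diagonal matrices commute, it remains to bound expressions of the form
$$D^{1/2}(H-D)Bh'=\frac1{n^2}\sum_{i,j}D^{1/2}(w_iY_iY_i^\top-D)BY_j\xi_j^\top w_j' .$$

For $i\ne j$, both $\|D^{1/2}Y_i\|$ and $Y_i^\top BY_j$ are $O_*(\|D\|_2)$. The kernel is centered in each argument, so these terms contribute $O_*(\|D\|_2^2/n)$. For $i=j$, write $Y_i^\top BY_i=\operatorname{Tr}DB+O_*(\|D\|_2)$. The diagonal terms then contribute
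$$\frac{\operatorname{Tr}DB}{n^2}\sum_iw_iw_i'D^{1/2}Y_i\xi_i^\top+O_*\Big(\frac{\|D\|_2^2}n\Big)=O_*\Big(\frac{\rho\|D\|_2}{\sqrt n}+\frac{\|D\|_2^2}n\Big).$$
The total is $O_*(nu^2)=O_*(\delta\sqrt n\,u)$. Omitting an observation changes $\mathbb EH$ by $D/n$, which is absorbed in the remainder $O_*(\delta^2)$. ∎

Introduce
$$T(Q)=\frac{Qa}{1-Q\tau_2},\qquad \pi_B=\frac{Y_1^\top BRY_1-\operatorname{Tr}DBR}n,\qquad \Pi=\mathbb E\,\pi_R\xi_1\xi_1^\top,$$
$$N=\frac1{n^2}\sum_{i\ne j}w_iw_j'(Y_i^\top R^2Y_j)\,\xi_i\xi_j^\top .$$
By (6) and (7), $\pi_B$, $\Pi$, and $N$ are $O_*(u)$.

**Lemma 3.** *We have $U^\top BU'=Q_0n^{-1}\operatorname{Tr}(DR^2B)\,I+O_*(u)$ and*
$$V^\top V'=T(Q)I+Q_0\Pi+N+\frac an\sum_i(w_iw_i'\xi_i\xi_i^\top-Q_0I)+O_*(\delta u).$$

**Proof.** Put $M_B=V^\top BV'$ and $M_B^0=U^\top BU'$. By (10),
$$M_B-V_i^\top BV_i'=\frac{\beta_i}nf_iY_i^\top G_iBV_i'+\frac{\beta_i'}nV_i^\top BG_i'Y_if_i'^\top+\frac{\beta_i\beta_i'}{n^2}(Y_i^\top G_iBG_i'Y_i)f_if_i'^\top .\tag{13}$$
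The same formula holds for $M_B^0$, with $(w_i,\xi_i,R,U_i)$ in place of $(\beta_i,f_i,G_i,V_i)$. By (6) and Lemmas 1 and 2, $f_i=\xi_i+O_*(\delta)$. For the same reasons, each term in (13) is $O_*(u/\sqrt n)$ and differs from its counterpart by $O_*(\delta u/\sqrt n)$. Hence (7) gives
$$M_B^0-\mathbb EM_B^0=O_*(u),\qquad M_B-\mathbb EM_B=M_B^0-\mathbb EM_B^0+O_*(\delta u).\tag{14}$$
Since $\mathbb EM_B^0=Q_0n^{-1}\mathbb E[(Y^\top RBRY)\xi\xi^\top]$, the first assertion follows from (6).

We now compute $\mathbb EM_I$. By (10), (11), and exchangeability,
$$z\,\mathbb EM_B=\mathbb E\,\beta_1f_1Y_1^\top BV_1'+\mathbb E\,\beta_1\beta_1'\,\frac{Y_1^\top BG_1'Y_1}n\,f_1f_1'^\top .$$
In the first term, replacing $\beta_1$ by $\lambda\omega_1$ costs $O(u\cdot\sqrt n\,u)=O(\delta u)$. The variable $\omega_1$ is independent of the other factors, and $\mathbb E\xi Y^\top=0$. Using (13) once more, we see that this term equals
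$$\lambda\,\mathbb EV_1^\top DBV_1'+O(\delta u)=\lambda\,\mathbb EM_{DB}+O(\delta u).$$
For the second term, Lemma 1 and (6) with $M=B(G_1'-R)$ give
$$\frac{Y_1^\top BG_1'Y_1}n=\frac{\operatorname{Tr}DBR}{n\lambda'}+\pi_B+O_*(\delta u).$$
Next to the deterministic summand, which is $O(\rho)$, replace $\beta_1\beta_1'$ by $\lambda\lambda'\omega_1\omega_1'$, and use $\mathbb Ef_1f_1'^\top=I+\mathbb EV_1^\top DV_1'$. Next to $\pi_B$, replace $\beta_1\beta_1'f_1f_1'^\top$ by $w_1w_1'\xi_1\xi_1^\top$. Both replacements cost $O(\delta u)$, and so does replacing $z$ by $\lambda$. After division by $\lambda=1+O(\rho)$, we arrive at
$$\mathbb EM_{(I-D)B}=Q\,\frac{\operatorname{Tr}DBR}n\,(I+\mathbb EM_D)+Q_0\,\mathbb E\,\pi_B\xi_1\xi_1^\top+O(\delta u).$$
The choice $B=DR$ gives $I+\mathbb EM_D=(1-Q\tau_2)^{-1}I+O(u)$. The choice $B=R$ then gives
$$\mathbb EM_I=T(Q)I+Q_0\Pi+O(\delta u).$$

Finally, separate the diagonal of the double sum $U^\top U'$ and write $n^{-1}\|RY_i\|^2=a+O_*(u)$. These errors depend only on $X_i$, so (7) yields
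$$M_I^0-\mathbb EM_I^0=N+\frac an\sum_i(w_iw_i'\xi_i\xi_i^\top-Q_0I)+O_*(u/\sqrt n).$$
Together with (14), this proves the lemma. ∎

Let $Z_i$ and $\ell_i$ be the copies of $Z$ and $\ell$ built from $X_i$ and the $i$th bootstrap weight. Put
$$\mathcal U=\frac1n\sum_{i\ne j}\langle Z_i,Z_j\rangle,\qquad 
\mathcal U^\circ=\frac1n\sum_{i\ne j}(w_i-1)(w_j-1)\langle Z_i,Z_j\rangle+\frac1{\sqrt n}\sum_i\ell_i,$$
$$\Xi=2n\operatorname{Tr}\Pi-2a\sum_i(\|\xi_i\|^2-m),\qquad \mathcal L=n\|\hat{\mathbf P}_r-\mathbf P_r\|_2^2 .$$
The term $\Xi$ can be much larger than $v$. However, it depends only on the sample and is common to all three expansions below, so it will cancel.

**Lemma 4.** *On an event of probability $1-O(1/n)$,*
$$\mathcal L=2mn\sin^2\theta+\Xi+\mathcal U+O_*(\varepsilon v),\tag{15}$$
$$n\|\mathbf P_r^\circ-\hat{\mathbf P}_r\|_2^2=2mnF(\tau_1)\tan^2\theta+\Xi+\mathcal U^\circ+O_*(\varepsilon v),\tag{16}$$
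$$\frac{F(\hat\tau)\,\mathcal L}{1-\mathcal L/(2mn)}=2mnF(\tau_1)\tan^2\theta+\Xi+\mathcal U+O_*(\varepsilon v).\tag{17}$$
*The remainder bounds are understood after multiplication by the indicator of this event.*

**Proof.** Let $\Lambda=h_0+h^\top V$. By (11), $\Lambda=n^{-1}\sum\beta_i\xi_if_i^\top$, so $\mathbb E\Lambda=\lambda I+O(u)$. By (10) and (11), omitting the $i$th observation changes $\Lambda-h_0$ by
$$n^{-1}(\beta_if_if_i^\top-w_i\xi_i\xi_i^\top)=O_*(\delta/n).$$
Hence, by (7),
$$\Lambda-z=h_0-I+O_*(\delta/\sqrt n)=O_*(n^{-1/2}).\tag{18}$$

Now work on $\mathcal A$. By the Weyl and Davis–Kahan inequalities, the spectral subspace with indices $\Delta_r$ is a graph $\{(x,\tilde Vx):x\in\mathbb R^m\}$ with $\|\tilde V\|\le1/2$. Its invariance means that $h+H\tilde V=\tilde V\tilde\Lambda$, where $\tilde\Lambda=h_0+h^\top\tilde V$. Equivalently,
$$\tilde V-V=-G\tilde V(\tilde\Lambda-z),\qquad \tilde\Lambda-\Lambda=h^\top(\tilde V-V).\tag{19}$$
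Here $\|G\|\le2K$, $\|h\|\le c_0$, and $\|\tilde\Lambda-z\|\le3c_0$. For small $c_0$, (19) therefore implies $\|\tilde V\|_2\le2\|V\|_2$ and $\|\tilde\Lambda-z\|\le2\|\Lambda-z\|$. It follows that $\tilde V-V=O_*(\sqrt{\rho/n})$. Inserting this bound and (18) into (19), we get
$$\tilde V=V-RU(h_0-I)+O_*(\delta\sqrt{\rho/n}).$$

Since $\operatorname{Tr}DR^3=na+O(\|D\|_2^2)$, Lemma 3 gives $U^\top RU'=Q_0aI+O_*(u+nu^2)$. Consequently,
$$\tilde V^\top\tilde V'=V^\top V'-Q_0a(h_0+h_0'-2I)+O_*(\delta u),$$
that is,
$$\tilde V^\top\tilde V'=T(Q)I+Q_0\Pi+N+\frac an\sum_i\big[(w_iw_i'-Q_0w_i-Q_0w_i')\xi_i\xi_i^\top+Q_0I\big]+O_*(\delta u).\tag{20}$$
All terms on the right except the first are $O_*(u)$.

Consider the projectors onto the graphs of two matrices $\tilde V_{(1)}$ and $\tilde V_{(2)}$, and write $M_{jk}=\tilde V_{(j)}^\top\tilde V_{(k)}$. Half of their squared Frobenius distance equals
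$$m-\operatorname{Tr}\big[(I+M_{11})^{-1}(I+M_{12})(I+M_{22})^{-1}(I+M_{21})\big].\tag{21}$$
This function has bounded second derivatives when all $\|M_{jk}\|\le1/2$. Its differential at zero is $\operatorname{Tr}(M_{11}+M_{22}-M_{12}-M_{21})$. Our matrices are $O_*(\rho)$ and lie within $O_*(u)$ of the scalar matrices $T(Q)I$. Up to $O_*(\rho u)$, we may therefore evaluate (21) at these scalar matrices and add the differential at zero applied to the deviations.

For $\mathbf P_r$ and $\hat{\mathbf P}_r$, the first graph is that of the zero matrix, and $Q=Q_0=1$ for the second. As $T(1)=\tan^2\theta$, the scalar value is $m\sin^2\theta$. Multiplying by $2n$ and using (5), we obtain (15).

For $\hat{\mathbf P}_r$ and $\mathbf P_r^\circ$, we have $Q=Q_0=1$ in $M_{11}$, $M_{12}$, and $M_{21}$. In $M_{22}$ we have $Q=\mathbb E\omega^2$ and $Q_0=2$. By (9), the scalar value is
$$m\Big(1-\frac{1+T(1)}{1+T(Q)}\Big)=\frac{ma(Q-1)}{(1-\tau_2)(1+Q\tau_1)}=mF(\tau_1)\tan^2\theta .$$
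In the differential, the values of $Q_0$ combine to $1+2-2=1$. The weights in $N$ combine to $(w_i-1)(w_j-1)$. The coefficients of $\xi_i\xi_i^\top$ in (20) combine to
$$-1+(w_i^2-4w_i)+2=(w_i^2-4w_i+2)-1 .$$
Since $2a=\operatorname{Tr}\Gamma_r/(mn)$, this proves (16).

To prove (17), take the constant weights. Then $\hat\mu=\operatorname{Tr}\tilde\Lambda/m=z+O_*(n^{-1/2})$. On $\mathcal A$, the function
$$\phi(x)=\frac{x}{\hat\mu-x}\,\mathbf 1\{|x-1|>1/(2K)\}$$
vanishes at zero and has total variation $O(1)$ on $[0,\infty)$. By interlacing, the eigenvalue counting functions of $\hat{\mathbf\Sigma}$ and $H$ differ by at most $m$. Since $H\ge0$ and $\operatorname{Tr}H=O_*(n\rho)$,
$$\hat\tau=\frac{\operatorname{Tr}\phi(\hat{\mathbf\Sigma})}n=\frac{\operatorname{Tr}H(\hat\mu-H)^{-1}}n+O\Big(\frac1n\Big)=\frac{\operatorname{Tr}HG}n+O_*\Big(u+\frac1n\Big).$$
By Lemma 1, $n^{-1}\operatorname{Tr}HG=n^{-1}\sum\beta_iq_i=\tau_1+O_*(u)$. After removing a further event of probability $O(1/n)$, we have $|\hat\tau|\le1/(40L)$. Cauchy's estimate then gives $F(\hat\tau)=F(\tau_1)+O_*(u+1/n)$ and $F(\tau_1)=1+O(\rho)$.

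The map $x\mapsto x/(1-x/(2mn))$ sends $2mn\sin^2\theta$ to $2mn\tan^2\theta$. Between $2mn\sin^2\theta$ and $\mathcal L$, its derivative is $1+O_*(\rho)$. Thus (17) follows from (15), with an additional error $O_*(n\rho u+\rho)=O_*(\varepsilon v)$. ∎

**Proof of Theorem 1.** Put
$$v_\circ^2=\operatorname{Var}(\zeta+\ell_*)=2\|\Psi\|_2^2+\operatorname{Var}\ell .$$
By (A3), $v_\circ\gtrsim v$, and by the choice of $L$, $\ell=O_*(v_\circ)$. The Carbery–Wright inequality [18] states that a nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\mathbb P(|P|\le t\|P\|_{L^2})\le C\sqrt t$. Hence, for all $x\in\mathbb R$ and $t>0$,
$$\mathbb P(|\zeta-x|\le tv)+\mathbb P(|\zeta+\ell_*-x|\le tv_\circ)\lesssim\sqrt t.\tag{22}$$

We use Lindeberg's method for multilinear forms (cf. [19]), together with Hoeffding's device [20] of resampling twice. Let $W_i=((w_i-1)Z_i,\ell_i)$. Let $\check W_i$ and $\check{\mathcal U}^\circ$ be built from the same sample and an independent copy of the weights. Given $X_i$, the vectors $W_i$ and $\check W_i$ are independent and centered, so they are uncorrelated. Replace the pairs $(W_i,\check W_i)$, one at a time, by pairs of independent copies of $(Z_*,\ell_*)$. This preserves their means and covariances.

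By (6), $\langle Z_1,Z_2\rangle=O_*(v)$, and in particular $\|\Psi\|_2\lesssim v$. Replacing one factor by an independent Gaussian copy multiplies the fourth moment by at most $3$, because for fixed $x$
$$\mathbb E\langle x,Z_*\rangle^4=3\langle x,\Psi x\rangle^2\le3\,\mathbb E\langle x,Z\rangle^4 .$$
At every step, $(\mathcal U^\circ,\check{\mathcal U}^\circ)$ is an affine function of the pair being replaced. Given that pair, its inner products with the other pairs are independent and centered. So the linear part has $L^4$ norm $\lesssim v_\circ/\sqrt n$. After all the replacements, the two statistics are independent. Each is a copy of $\zeta+\ell_*$ up to a centered diagonal sum, which is $O_*(v/\sqrt n)$.

Let $0<t\le1$, and let $\varphi:\mathbb R\to[0,1]$ satisfy $|\varphi^{(j)}|\lesssim(tv_\circ)^{-j}$ for $j\le3$. In Taylor's formula, the terms of order one and two cancel at each replacement. Therefore
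$$\big|\mathbb E\varphi(\mathcal U^\circ)-\mathbb E\varphi(\zeta+\ell_*)\big|+\big|\mathbb E\varphi(\mathcal U^\circ)\varphi(\check{\mathcal U}^\circ)-(\mathbb E\varphi(\zeta+\ell_*))^2\big|\lesssim n^{-1/2}t^{-3}.$$

Set $\Xi^\circ=2mnF(\tau_1)\tan^2\theta+\Xi$, which depends only on the sample, and $\mathcal T^\circ=n\|\mathbf P_r^\circ-\hat{\mathbf P}_r\|_2^2-\Xi^\circ$. By (16), replacing $\mathcal U^\circ$ by $\mathcal T^\circ$ in both copies costs $O(\varepsilon/t)$. Since the copies are conditionally independent,
$$\mathbb E\big(\mathbb E^\circ\varphi(\mathcal T^\circ)-\mathbb E\varphi(\zeta+\ell_*)\big)^2\lesssim\varepsilon t^{-3}.$$
By Chebyshev's inequality, the difference exceeds $\sqrt t$ in absolute value with probability $\lesssim\varepsilon t^{-4}$. Choose $t=\varepsilon^{2/9}$, approximate the indicator of a half-line from both sides, and use (22). We find $\diamond_0\lesssim\varepsilon^{1/9}$ such that, for each fixed $x$,
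$$\mathbb P\Big(\big|\mathbb P^\circ(\mathcal T^\circ>x)-\mathbb P(\zeta+\ell_*>x)\big|>\diamond_0\Big)\le\diamond_0 .$$
Apply this at $x=x_{\alpha\pm2\diamond_0}$. With probability at least $1-2\diamond_0$,
$$x_{\alpha+2\diamond_0}\le\gamma_\alpha^\circ-\Xi^\circ\le x_{\alpha-2\diamond_0}.\tag{23}$$

The same replacement argument applies to $\mathcal U$ on the scale $v$. By (15) and (22), the distribution function of $\mathcal T=\mathcal L-2mn\sin^2\theta-\Xi$ is uniformly within $O(\varepsilon^{1/9})$ of that of $\zeta$. The event $\mathbf P_r\in\mathscr E(\alpha)$ is the event $\mathcal T\le\gamma_\alpha^\circ-\Xi^\circ+\mathcal B$. So (23) proves (3).

On the event of Lemma 4, $\mathbf P_r\in\mathscr E^*(\alpha)$ if and only if the left-hand side of (17) is at most $\gamma_\alpha^\circ$. The same reasoning gives (3) for $\mathscr E^*(\alpha)$ without the shift.

It remains to consider unbounded weights. Restrict their law to $[-L,L]$ with $L=\ln^2n$. The moments of orders $0,\dots,J+2$ change by $O(n^{-2})$. Choose a fixed interval whose interior contains at least $J+3$ points of the support. On this interval, multiply the restricted measure by $1+P_n$, where $P_n$ is the polynomial of degree at most $J+2$ that restores those moments. The linear system for $P_n$ has a fixed invertible Gram matrix, so the coefficients of $P_n$ are $O(n^{-2})$.

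For large $n$, we obtain a probability law on $[-L,L]$ within $O(n^{-2})$ of the original one in total variation. Passing to this law changes all probabilities $\mathbb P^\circ$ by $O(1/n)$. It leaves $\nu$ and the law of $(Z_*,\ell_*)$ unchanged. It also preserves the coefficients of $F$ up to degree $J$, since these involve only the first $J+2$ moments.

Since $|F|\le7$ for $|t|\le1/(20L)$, truncating the series changes $F(\tau_1)$ by $O(\varepsilon^{2J+2})$. As $\operatorname{Tr}\Gamma_r=v\sqrt d\le vn$, the main terms of (16) and (17) change by $O(vn\varepsilon^{2J+2})=O(\varepsilon v)$. The proof of (17) applies to the truncated series as well. All constants above are polynomial in $L$, which gives the stated value of $\diamond$. ∎

**Proof of Theorem 2.** For the weights (4), $\ell_*=0$, so $\mathbb P(\zeta\le x_\alpha)=1-\alpha$ for all $\alpha\in[0,1]$. Part (a) follows from Theorem 1 when $\varepsilon\le c$, and is trivial otherwise.

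For any fixed weight law, $\operatorname{Var}\ell_*\le Cv^2d/n$. Suppose $d=o(n)$. Then (22) shows that the distribution functions of $\zeta+\ell_*$ and $\zeta$ differ uniformly by $o(1)$. Also $\varepsilon\to0$, because $\mathrm r(\mathbf\Sigma)\le Cd$. This proves (b).

In (c), we have $\mathrm r(\mathbf\Sigma)^3\le Cd\,\mathrm r(\mathbf\Sigma)^2=o(n^2)$. Thus $\varepsilon\to0$, and $\varepsilon=o(n^{-1/6})$ if $d=o(n)$, so Theorem 1 applies. By (2), $|\mathcal B|\le Cv\sqrt d\,\mathrm r(\mathbf\Sigma)/n=o(v)$. By (22), such a shift does not affect the limit. ∎

**Proof of Theorem 3.** In both cases $\varepsilon$ decays as a power of $n$, so Theorem 1 applies. We have $d=p-1$ and $\tau_k=(p-1)/(n(\mu-1)^k)$. The variable $\zeta/(\sqrt2v)$ is a standardized $\chi^2_d$ variable, and so is asymptotically standard normal. Since $\mathbb E[Z\|\xi\|^2]=0$, the variable $\ell_*$ is independent of $Z_*$. Its variance is $3\nu v^2d/n$. The ratio $d/n$ has a finite limit, so (3) gives
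$$\mathbb P(\mathbf P_1\in\mathscr E(\alpha))=\Phi\bigg(z_\alpha\sqrt{1+\frac{3\nu d}{2n}}+\frac{\mathcal B}{\sqrt2\,v}\bigg)+o(1).$$
The same formula without $\mathcal B$ holds for $\mathscr E^*(\alpha)$.

In case (a), $d/n\to0$, and (2) gives
$$\frac{\mathcal B}v=\frac{p^{3/2}}n\Big(\frac A{(\mu-1)^2}+o(1)\Big).$$
In case (b), $d/n\to y$ and $\tau_1=1/n$, so $\mathcal B/v=O(n^{-1/2})$. ∎

We end with the limits of these results. The exponent $1/9$ comes from the smoothing argument and has not been optimized. In low dimension the rates of [1–3] are better, and the gain here is in the range of dimensions. Small relative gaps and heavy tails, which are treated in [3], lie outside (A1)–(A3). The uniqueness of the weights (4) concerns the sets $\mathscr E(\alpha)$ and $\mathscr E^*(\alpha)$, and does not exclude procedures that alter the bootstrap statistic itself.
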